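# How Many Outliers Can an Oriented Random Matrix Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean coupling of a sparse oriented random matrix has rank one and is usually expected to produce at most one eigenvalue outlier. We determine how many it can produce when the diagonal is disordered. We consider oriented random graphs with prescribed degrees and i.i.d. weights, both with finite moments of all orders, and count the deterministic outliers outside the region that the cavity method assigns to the bulk. The largest possible number depends only on the disorder parameter $y$ of Neri and Metz. For real matrices it is the largest integer below $1/y$. For complex diagonals it is one if $1/2\le y<1$, and it is unbounded if $y<1/2$. In the last regime the outlier equation can hold on an open set. For regular graphs with an i.i.d. diagonal, the eigenvalues in that set converge to the zeros of an explicit Gaussian analytic function, together with eigenvalues of short rings. For unweighted Laplacians without sinks, the number of nonzero deterministic outliers is at most the arithmetic mean minus the harmonic mean of the outdegree seen along a link, and this bound is optimal.

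***Introduction.*** Linear processes on directed networks, such as random walks or the relaxation of a neural circuit, are generated by sparse non-Hermitian matrices. Most eigenvalues of such a matrix form a bulk. Those outside it, the outliers, include the collective modes of the network. It is natural to ask how many such modes a network without community structure can support.

Neri and Metz [1] used the cavity method to derive equations for the outliers and for the boundary of the bulk of oriented random matrices; see also Refs. [2,3]. They report one outlier or none for adjacency matrices, and the single outlier zero for Laplacians. With diagonal disorder, however, their equation can have several admissible roots. For example, a 5-regular oriented graph with unit weights and equally likely diagonal entries $\pm6$ has two outliers, at $9$ and $-4$.

Without diagonal disorder, the leading outlier has been separated rigorously from the bulk for random walks on the directed configuration model [4], for directed Erdős–Rényi graphs [5,6], and for regular digraphs [7]. Matching lower bounds on the second eigenvalue are recent [8,9]. For dense matrices, one spike can create several outliers when the unperturbed spectrum has gaps [10]. Degenerate perturbations of dense matrices can also create random outliers, described by Gaussian analytic functions [11–13]. These works tell us whether a given point is an outlier. We know of no sharp bound on the number of outliers in terms of the disorder.

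In this Letter we find that bound. We first justify the outlier equation at finite connectivity (Theorem 1). We then count its admissible roots and find a second threshold, $y=1/2$, besides the threshold $y=1$ of Ref. [1] (Theorem 2). We describe the outliers of regular graphs when the equation degenerates (Theorem 3), and end with Laplacians (Theorem 4). The proofs are in the Supplement.

***Sparse matrices.*** For each $n$ we prescribe indegrees, outdegrees and diagonal entries $(K_j^{\rm in},K_j^{\rm out},D_j)_{j\le n}$, with $\sum_jK_j^{\rm in}=\sum_jK_j^{\rm out}=m$. All $D_j$ lie in a fixed closed set $S\subset\mathbb C$. We assume that:

- the empirical law of the triples converges weakly to the law of $(K^{\rm in},K^{\rm out},D)$, with $\langle K^{\rm in}K^{\rm out}\rangle>0$;
- every empirical moment of the degrees stays bounded.

The triples may be random, provided these assumptions hold almost surely with a deterministic limit.

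The graph is uniform among the oriented graphs with these degrees, that is, graphs without loops, parallel links or bidirected links. Its links carry i.i.d. complex weights $J$, independent of everything else, with all moments finite and $\langle J\rangle\ne0$. The matrix $\mathbf A_n$ has diagonal entries $D_j$, and its entry $(j,k)$ is the weight of the link $j\to k$, or zero if there is no such link. We set

$$
c=\frac{\langle K^{\rm in}K^{\rm out}\rangle}{\langle K^{\rm in}\rangle},\qquad \theta=c\langle J\rangle,\qquad y=\frac{\langle|J|^2\rangle}{c\,|\langle J\rangle|^2}\ge\frac1c. \tag{1}
$$

Let $p$ be the law of $D$ reweighted by $K^{\rm in}K^{\rm out}$. If the two degrees and the diagonal are independent, then $c$ is the mean degree, $p$ is the law of $D$, and $y$ is the disorder parameter of Ref. [1].

***General theory.*** For $\lambda,\mu\notin S$ we define

$$
\Phi(\lambda)=\Big\langle\frac{\theta}{\lambda-D}\Big\rangle_p,\qquad
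\Psi(\lambda,\mu)=y\Big\langle\frac{|\theta|^2}{(\lambda-D)(\mu-D)^*}\Big\rangle_p, \tag{2}
$$

and $\Psi(\lambda)=\Psi(\lambda,\lambda)$. The cavity method places the bulk in the region $\Psi>1$ and the outliers at the roots of $\Phi=1$ [1,2]. Throughout, an *outlier* is an eigenvalue in the open set

$$
\mathcal O=\{\lambda\notin S:\Psi(\lambda)<1\}. \tag{3}
$$

We call a connected component of $\mathcal O$ *resonant* if $\Phi\equiv1$ on it.

Short directed cycles, or rings, also contribute outliers [2]. For each $\ell\ge3$, take an independent Poisson number of rings with mean $c^\ell/\ell$. Give each ring independent entries $D_1,\dots,D_\ell$ with law $p$ and independent weights $J_1,\dots,J_\ell$. Its *ring eigenvalues* are the roots of $\prod_i(\lambda-D_i)=\prod_iJ_i$.

**Theorem 1.** *On each nonresonant component of $\mathcal O$, the eigenvalues of $\mathbf A_n$ converge in distribution to the union of the roots of $\Phi=1$ and the ring eigenvalues, counted with multiplicity.*

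Convergence is that of point processes, tested on compact subsets of $\mathcal O$. This theorem extends the approach of Refs. [6,7,14] to prescribed degrees and diagonal disorder.

We call the roots of $\Phi=1$ in the nonresonant components the *deterministic outliers*, and write $N$ for their number with multiplicity. They are present with probability tending to one. In contrast, a given compact subset of $\mathcal O$ is free of ring eigenvalues with positive probability.

Sometimes ring outliers are absent altogether. Suppose $J=1$ and $p$ consists of atoms of mass at least $1/c$. Then $\Psi(\lambda)<1$ forces $|\lambda-D|>1$, which excludes them. This covers the example in the Introduction, where $\Psi(9)=13/45$ and $\Psi(-4)=13/20$.

***Adjacency matrices.*** We now fix $\theta$ and $y$ and vary $p$. In the existence statements, the diagonal is i.i.d. with law $p$, independent of the degrees, and $S$ is the support of $p$.

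**Theorem 2.**

*(i) If $p$ is supported on a straight line, then no component is resonant and*

$$
\sum_{\lambda\notin S:\ \Phi(\lambda)=1}\frac1{\Psi(\lambda)}\le\frac1y,\qquad\text{so that}\qquad N<\frac1y\le c. \tag{4}
$$

*Conversely, let $\theta$ be real and $1\le k<1/y$. Any $k$ distinct real numbers are exactly the deterministic outliers for some finitely supported real law $p$.*

*(ii) For arbitrary $p$, we have $N=0$ if $y\ge1$ and $N\le1$ if $y\ge1/2$. In both cases no component is resonant.*

*(iii) Let $y<1/2$. For all $k$ and $\epsilon>0$ there is a compactly supported law with $p(\{0\})>1-\epsilon$ and $N\ge k$. There is also a compactly supported law with $p(\{0\})>1-\epsilon$ that has a resonant component.*

*(iv) For arbitrary $p$, if $k$ deterministic outliers lie at mutual distances at least $L|\theta|$, then $k<1/y+2k/(L\sqrt y)$.*

The maximal number of deterministic outliers is therefore:

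| | $y\ge1$ | $1/2\le y<1$ | $y<1/2$ |
|---|---|---|---|
| real matrices | $0$ | $1$ | $\lceil1/y\rceil-1$ |
| complex diagonal | $0$ | $1$ | unbounded |

For a zero diagonal and $y<1$, the only deterministic outlier is $\theta$. When $y\ge1/2$, no choice of diagonal produces a second one. When $y<1/2$, an arbitrarily small fraction of complex entries can produce arbitrarily many. Part (iv) shows that this proliferation is local: the bound $1/y$ survives in the limit of widely separated outliers.

***Resonant matrices.*** For an explicit resonance, take $D=\frac12s\theta e^{i\phi}$ with $0<s<1$, where $\phi$ has density $(1-s\cos\phi)/2\pi$. For $\lambda=\frac12s\theta\zeta$ with $|\zeta|<1$, the Cauchy and Poisson formulas give

$$
\Phi(\lambda)=1,\qquad \Psi(\lambda)=\frac{4y}{s^2}\,\frac{1-s\,{\rm Re}\,\zeta}{1-|\zeta|^2}. \tag{5}
$$

The minimum of $\Psi$ is $2y/(1-\sqrt{1-s^2})$, which tends to $2y$ as $s\to1$. Hence for every $y<1/2$, and $s$ close to one, the equations of Ref. [1] are solved by a whole disc of values $\lambda$. The next theorem says where the eigenvalues in such a region lie.

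**Theorem 3.** *Let the graph be $c$-regular, let the $D_j$ be i.i.d., and let $U$ be a resonant component. The eigenvalues in $U$ converge in distribution to the union of the ring eigenvalues and the zeros of an independent centred Gaussian analytic function $Z$, with*

$$
\mathbb E\,Z(\lambda)Z(\mu)^*=\frac{c-1}{cy}\,\frac{\Psi(\lambda,\mu)}{1-\Psi(\lambda,\mu)}-1,\qquad \mathbb E\,Z(\lambda)Z(\mu)=-1. \tag{6}
$$

*With $\kappa(\lambda)=\mathbb E|Z(\lambda)|^2$ and $\Delta$ the Laplace operator, the zeros of $Z$ have mean density*

$$
\frac1{4\pi}\,\Delta\operatorname{arccosh}\kappa(\lambda). \tag{7}
$$

*If $\overline U$ is compact and disjoint from $S$, as in Eq. (5), then $Z$ has infinitely many zeros almost surely. The number of eigenvalues of $\mathbf A_n$ in $U$ then tends to infinity in probability.*

The quantity $\kappa+1$ equals the ratio $\langle|r|^2\rangle/|\langle r\rangle|^2$ of eigenvector moments computed in Ref. [1]. Thus the cavity solution keeps a meaning at resonance: its variance determines the density of the outliers.

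***Laplacian matrices.*** We now take $J=1$ and $D_j=-K_j^{\rm out}$, with all $K_j^{\rm out}\ge1$ and $S\subset\{-1,-2,\dots\}$. Let $K$ have the law of $K^{\rm out}$ reweighted by $K^{\rm in}$. It is the outdegree at the end of a random link. Then $c=\langle K\rangle$, $y=1/c$, and

$$
\Phi(\lambda)=\Big\langle\frac K{\lambda+K}\Big\rangle,\qquad\Psi(\lambda)=\Big\langle\frac K{|\lambda+K|^2}\Big\rangle. \tag{8}
$$

Zero is always a root of $\Phi=1$, but it need not be the only outlier. If $K$ equals $3$ or $10$ with equal probability, there is a second one at $-13/2$, where $\Psi=26/49$.

**Theorem 4.** *The nonzero deterministic outliers $\lambda_1,\dots,\lambda_k$ of the Laplacian are real, negative and simple. If $k\ge1$, then*

$$
k<\langle K\rangle-\frac1{\langle1/K\rangle},\qquad\sum_{j=1}^k|\lambda_j|<\operatorname{Var}K. \tag{9}
$$

*For every $k\ge1$ there are bounded degree distributions with exactly $k$ such outliers for which, in both inequalities, the ratio of the two sides is arbitrarily close to one.*

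For the degree law in Fig. 3 of Ref. [1], the arithmetic and harmonic means differ by about $0.75$. This explains why zero is the only deterministic outlier of that ensemble.

***Discussion.*** The disorder parameter controls the number of deterministic outliers as well as their existence. A real matrix in our ensemble has fewer than $c$ of them, whatever its diagonal. With a complex diagonal, the maximal number jumps from one to infinity at $y=1/2$.

Our counts concern compact subsets of $\mathcal O$. We do not prove that the bulk fills the region $\Psi>1$. If it leaves part of that region empty, eigenvalues there are not counted. It would be interesting to find how fast the number of resonant outliers grows with $n$, and what replaces Eq. (4) for graphs with bidirected links.

---

# Supplemental Material

## S1. INTRODUCTION

Section S2 introduces the configuration model. Section S3 finds the limit of the characteristic polynomial, including its term of order $m^{-1/2}$, and proves Theorem 1. Sections S4, S5 and S6 prove Theorems 2, 3 and 4.

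## S2. PRELIMINARIES

Give vertex $j$ a set of $K_j^{\rm out}$ out-stubs and a set of $K_j^{\rm in}$ in-stubs. We write $e$ for an out-stub, $f$ for an in-stub, and $[e]$, $[f]$ for their vertices. Each out-stub carries a weight $J_e$. A uniform $m\times m$ permutation matrix $P$ joins $e$ to $f$ when $P_{ef}=1$.

Every oriented graph with the prescribed degrees arises from the same number of matchings. Our ensemble is therefore this model conditioned on the event $\mathcal E$ that the graph is oriented. We impose $\mathcal E$ only in Sec. S3 E.

Throughout Sec. S3 we condition on the triples and the weights, so that only $P$ is random. By the law of large numbers, almost surely the empirical law of the vertex data converges, together with all moments of the degrees and weights. In particular $n=O(m)$, and all degrees and weights are at most $m^{o(1)}$ in modulus.

If $h$ is analytic near a compact set, the supremum of $|h|^2$ on that set is at most a constant times its integral over a neighbourhood. Locally uniform bounds on $\mathbb E|h(\lambda)|^2$ therefore bound $\mathbb E\sup|h|^2$, and give tightness by Montel's theorem. We use this fact without further comment.

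## S3. THE CHARACTERISTIC POLYNOMIAL

### A. Separating the mean

For $\lambda\notin S$, define the $m\times m$ matrix

$$
M_{fe}(\lambda)=\mathbb 1\{[f]=[e]\}\,\frac{J_e}{\lambda-D_{[e]}}.
$$

Let $\mathbf D={\rm diag}(D_j)$. Then $\mathbf A_n-\mathbf D=XPV$, where $X_{je}=J_e\mathbb 1\{[e]=j\}$ and $V_{fk}=\mathbb 1\{[f]=k\}$. Sylvester's identity gives

$$
\det\big(I-z(\lambda-\mathbf D)^{-1}(\mathbf A_n-\mathbf D)\big)=\det(I-zPM). \tag{S1}
$$

At $z=1$ this equals $\chi_n(\lambda)=\det(\lambda-\mathbf A_n)/\prod_j(\lambda-D_j)$, whose zeros are the eigenvalues outside $S$.

Let $\mathbf 1$ be the all-ones vector, and put

$$
u=m^{-1/2}\mathbf 1,\quad \Pi=I-uu^T,\quad Q=P-uu^T=\Pi P\Pi,\quad a=\Pi M\mathbf 1,\quad b=\Pi M^T\mathbf 1.
$$

By Sec. S2, locally uniformly outside $S$,

$$
\Phi_n:=u^TMu\to\Phi,\qquad m^{-1}{\rm Tr}\,M(\lambda)M(\mu)^\dagger\to\Psi(\lambda,\mu),\qquad \|a\|^2+\|b\|^2=O(m).
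$$

We define, as power series in $z$,

$$
F_n=\det(I-zQM),\qquad Y_{n,k}=m^{-1/2}b^T(QM)^{k-1}Qa,\qquad H_n=F_n\sum_{k\ge1}z^kY_{n,k}.
$$

Since $Q=\Pi Q\Pi$, we have $u^TM(QM)^ku=m^{-1/2}Y_{n,k}$ for $k\ge1$. The determinant formula for rank-one perturbations gives, for every $\epsilon$,

$$
\det(I-zPM)=(1-z\Phi_n)F_n-zm^{-1/2}H_n, \tag{S2}
$$

$$
\det\big(I-zQ(M+\epsilon m^{-1/2}ab^T)\big)=F_n-\epsilon H_n. \tag{S3}
$$

In particular, $H_n$ is a polynomial in $z$.

### B. A second-moment bound

We use the fact that the exterior powers of the standard representation of the symmetric group are irreducible [15, Prop. 3.12]. Hall, Puder and Sawin [16] used this fact to compute expected characteristic polynomials. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

**Lemma S1.** *For any fixed $m\times m$ matrix $B$, the coefficient $d_k$ of $z^k$ in $\det(I-zQB)$ satisfies $\mathbb E|d_k|^2\le\big(\|B\|_2^2/(m-1)\big)^k$.*

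*Proof.* Let $P_0$ and $B_0$ be the compressions of $P$ and $B$ to $u^\perp$. The determinant equals $\det(I-zP_0B_0)$. Thus $d_k=(-1)^k{\rm Tr}(\Lambda^kP_0\,\Lambda^kB_0)$ for $k\le m-1$, and $d_k=0$ otherwise. By irreducibility and Schur orthogonality,

$$
\mathbb E|d_k|^2=\|\Lambda^kB_0\|_2^2\Big/\binom{m-1}k.
$$

The numerator is the $k$-th elementary symmetric function of the squared singular values of $B_0$. Maclaurin's inequality and $\|B_0\|_2\le\|B\|_2$ finish the proof. ∎

Let $\mathcal K\subset\mathcal O$ be compact. For small fixed $\epsilon>0$ and large $n$, both $M$ and $M+\epsilon m^{-1/2}ab^T$ have squared norm at most $\rho(m-1)$ near $\mathcal K$, for some $\rho<1$. Lemma S1 and Eq. (S3) then give, for all $k$,

$$
\mathbb E\sup_{\mathcal K}\big|[z^k]F_n\big|^2+\mathbb E\sup_{\mathcal K}\big|[z^k]H_n\big|^2\le C\rho^k. \tag{S4}
$$

### C. Gaussian limit of the path sums

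The following limits exist by Sec. S2:

$$
\alpha(\lambda,\mu)=\lim\frac1m\sum_fa_f(\lambda)a_f(\mu)^*,\qquad\beta(\lambda,\mu)=\lim\frac1m\sum_eb_e(\lambda)b_e(\mu)^*.
$$

A tilde denotes the same limits, or that of $m^{-1}\sum_{f,e}M_{fe}(\lambda)M_{fe}(\mu)^*$, taken without complex conjugation.

**Lemma S2.** *The functions $Y_{n,k}$ converge jointly in distribution to independent centred Gaussian analytic functions $Y_k$, with*

$$
\mathbb E\,Y_k(\lambda)Y_k(\mu)^*=\alpha\beta\,\Psi^{k-1},\qquad\mathbb E\,Y_k(\lambda)Y_k(\mu)=\tilde\alpha\tilde\beta\,\tilde\Psi^{k-1}.
$$

*Proof.* The variable $Y_{n,k}$ is a sum over walks $(e_1,f_1,\dots,e_k,f_k)$ with $[f_i]=[e_{i+1}]$. The summand is

$$
m^{-1/2}\,b_{e_1}\,a_{f_k}\prod_{i<k}M_{f_ie_{i+1}}\prod_{i\le k}Q_{e_if_i}.
$$

Expand a mixed moment of order $r$ as a sum over $r$-tuples of walks. A tuple spans a multigraph with one link $[e]\to[f]$ for each distinct pair $(e,f)$ that it uses. Group the tuples by their *pattern*, which records the coincidences among vertices, among out-stubs and among in-stubs. There are boundedly many patterns.

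Consider a pattern with $v$ vertices and $h$ links. By exchangeability, $\mathbb E\prod Q$ depends only on the pattern. It is $O(m^{-h})$, because $|Q_{ef}|\le\min(1,P_{ef}+1/m)$.

Call a vertex *free* if it is visited only once in total, at an end of a walk. Suppose there are $w$ free vertices. Choosing the other vertices and their stubs gives a factor $m^{v-w+o(1)}$, weights included.

Summing over the stub at a free vertex $j$ gives a factor $x(j)$ with $|x(j)|\le m^{o(1)}$. Moreover $\sum_jx(j)=0$, because $a,b\perp\mathbf 1$. The free vertices must differ from each other and from the vertices already chosen. Apply inclusion–exclusion over partitions of the free vertices. A singleton block gives $m^{o(1)}$, since its sum omits only boundedly many vertices. A larger block gives at most $m^{1+o(1)}$. The free vertices therefore give at most $m^{w/2+o(1)}$.

Hence the pattern contributes at most $m^{v-h-r/2-w/2+o(1)}$. The exponent is additive over connected components, so we evaluate it on one component.

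- If the component is not a tree, then $v\le h$ and the exponent is at most $-1/2$.
- If it is a tree, then $v-h=1$ and each walk is a directed path. For $r=1$ we have $w=2$, so the exponent is $-1/2$. For $r\ge3$, or for $r=2$ and $w\ge1$, it is at most $-1/2$.
- The remaining case is a tree with $r=2$ and $w=0$. The ends of each path then lie on the other path, so the two paths coincide. The exponent is zero.

Only vertex-disjoint pairs of identical paths survive. For these, $Q_{ef}^2=(1-2/m)P_{ef}+m^{-2}$ gives $\mathbb E\prod Q=m^{-h}(1+O(1/m))$. Dropping the requirement that the vertices be distinct changes the sum by $m^{-1+o(1)}$.

The sum then factorizes over the pairs. A pair of length $k$ contributes $\alpha\beta\Psi^{k-1}+o(1)$, or the version with tildes, or a complex conjugate of one of these. This is Wick's formula. All bounds are locally uniform in $\lambda$, which gives tightness. ∎

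### D. Rings

Mark each directed cycle by the cyclic sequence of pairs $(D_{[e]},J_e)$ along it.

**Lemma S3.** *The marked directed cycles of each length $\ell\ge1$, and the number of pairs of parallel links, converge jointly to independent Poisson processes and a Poisson variable. Cycles of length $\ell$ have mean number $c^\ell/\ell$ and the marks described before Theorem 1. These limits are independent of $(Y_k)_k$. Cycles of bounded length are vertex-disjoint with probability tending to one.*

*Proof.* For fixed $h$, any $h$ given pairs $(e,f)$ with distinct stubs are all matched with probability

$$
(1+o(1))\,m^{-h}, \tag{S5}
$$

uniformly in the pairs. We compute factorial moments of the numbers of cycles and of parallel pairs.

If two distinct such subgraphs meet, their union has more links than vertices. Tuples containing such an overlap contribute $m^{-1+o(1)}$. The sums over disjoint tuples factorize, up to an error of the same order.

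A cycle passes through a vertex by choosing one in-stub and one out-stub. For bounded continuous $\varphi$,

$$
\frac1m\sum_eK^{\rm in}_{[e]}\,\varphi(D_{[e]},J_e)\to c\,\langle\varphi(D,J)\rangle,
$$

where $D$ has law $p$ and is independent of $J$. Dividing by the $\ell$ rotations gives the stated intensity. The mean number of parallel pairs converges to a finite limit in the same way. This proves the Poisson limits and the disjointness.

For independence, a uniform permutation can be turned into one conditioned to contain $h$ given pairs by at most $h$ transpositions. A transposition changes at most four entries of $Q$. The absolute row and column sums of $Q$ and $M$, and the entries of $a$ and $b$, are at most $m^{o(1)}$. A transposition therefore changes $Y_{n,k}$ by at most $m^{-1/2+o(1)}$.

Now reweight the law of $P$ by a bounded Lipschitz function, bounded below by one, of finitely many values $Y_{n,k}(\lambda)$. By the preceding paragraph, Eq. (S5) still holds. The Poisson limits used only Eq. (S5), so they are unchanged. This is asymptotic independence. ∎

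### E. Proof of Theorem 1

By Lemma S3, the probability of $\mathcal E$ has a positive limit. Conditioning on $\mathcal E$ removes the cycles of lengths one and two and leaves the other limits unchanged. It changes only the constant in Eq. (S4). From now on we impose $\mathcal E$.

For a ring $\gamma$ of length $|\gamma|$, put $w_\gamma(\lambda)=\prod_iJ_i/(\lambda-D_i)$. The left side of Eq. (S1) is the sum of $\prod_\gamma(-z^{|\gamma|}w_\gamma)$ over all families of disjoint rings. By Eq. (S2) and Lemmas S2 and S3, the coefficients of $F_n$ converge jointly in distribution to those of the formal series

$$
(1-z\Phi)^{-1}\prod_\gamma\big(1-z^{|\gamma|}w_\gamma\big), \tag{S6}
$$

where the product runs over the Poisson rings.

Let $T_\ell=\sum_{|\gamma|=\ell}w_\gamma-\Phi^\ell/\ell$ for $\ell\ge1$. For $\ell\ge3$, the Poisson formulas give

$$
\mathbb E\,T_\ell=0,\qquad \mathbb E|T_\ell|^2=\mathbb E\sum_{|\gamma|=\ell}|w_\gamma|^2=\Psi(\lambda)^\ell/\ell.
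$$

Hence

$$
F(\lambda,z)=\exp\Big(-\sum_{\ell\ge1}z^\ell T_\ell\Big)\prod_\gamma\big(1-z^{|\gamma|}w_\gamma\big)e^{z^{|\gamma|}w_\gamma}
$$

converges almost surely, locally uniformly on $\{\lambda\notin S,\ |z|^2\Psi(\lambda)<1\}$. Its Taylor series in $z$ is (S6).

The zeros of $F(\lambda):=F(\lambda,1)$ in $\mathcal O$ are exactly the ring eigenvalues. They are locally finite, since no $w_\gamma$ is identically one. The number of rings that contribute to a given compact set is thus a finite Poisson variable, so it vanishes with positive probability.

The series $\sum_kz^kY_k$ converges on the same domain as $F(\lambda,z)$. Put $Y=\sum_kY_k$. The coefficients of $F_n$ and $H_n$ converge jointly, and Eq. (S4) controls their tails. Therefore, at $z=1$,

$$
(F_n,H_n)\Rightarrow(F,FY)\quad\text{locally uniformly on }\mathcal O, \tag{S7}
$$

with $Y$ independent of $F$.

By Eq. (S2), $\chi_n\Rightarrow(1-\Phi)F$. On a nonresonant component this limit is not identically zero. Hurwitz's theorem gives convergence of the zeros, which proves Theorem 1. ∎

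## S4. COUNTING THE OUTLIERS

In this section averages are with respect to $p$. Put $g_\lambda=\theta/(\lambda-D)$, so that $\Phi=\langle g_\lambda\rangle$ and $\Psi/y=\langle|g_\lambda|^2\rangle$. We have

$$
g_\lambda g_\mu=\frac{\theta\,(g_\lambda-g_\mu)}{\mu-\lambda},\qquad\langle g_\lambda^2\rangle=-\theta\,\Phi'(\lambda).
$$

If $\lambda\ne\mu$ are roots of $\Phi=1$, or if $\lambda=\mu$ is a multiple root, it follows that

$$
\langle g_\lambda\rangle=\langle g_\mu\rangle=1,\qquad\langle g_\lambda g_\mu\rangle=0. \tag{S8}
$$

The second relation contains no complex conjugation. This is why real and complex diagonals behave differently.

Applying a complex affine map to $\lambda$ and $D$, and its linear part to $\theta$, leaves $\Phi$ and $\Psi$ unchanged.

### A. Diagonal on a line

We may assume that $D$ is real. The inequalities used below are classical in the theory of rank-one perturbations; see Ref. [17] for real $\theta$. The point is that they bound exactly the quantity $1/\Psi$, which decides whether a root is an outlier.

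Let $G=\Phi/\theta$. At a root, the imaginary part of $G=1/\theta$ gives

$$
{\rm Im}\,\theta=\frac{\Psi(\lambda)}y\,{\rm Im}\,\lambda. \tag{S9}
$$

*Real $\theta$.* The roots are real by Eq. (S9), and simple because $\langle g_\lambda^2\rangle>0$. By Eq. (S8), the functions $g_\lambda$ are orthogonal in $L^2(p)$. Bessel's inequality for the constant function $1$ gives $\sum1/\langle g_\lambda^2\rangle\le1$. This is the first inequality in Eq. (4).

*Nonreal $\theta$.* By conjugation we may assume ${\rm Im}\,\theta>0$. All roots then lie in the upper half-plane, which $1/G$ maps to itself. Thus $B=(1/G-\theta)/(1/G-\theta^*)$ satisfies $|B|\le1$ there, and its zeros are the roots. For any finite list of roots with multiplicity, the maximum principle gives

$$
|B(\lambda)|\le\prod_j\frac{|\lambda-\lambda_j|}{|\lambda-\lambda_j^*|}.
$$

Set $\lambda=it$ with $t\to\infty$, so that $1/G(it)=it(1+o(1))$. The squares of the two sides are

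$$
1-\frac{4\,{\rm Im}\,\theta}t+o(1/t)\qquad\text{and}\qquad1-\frac{4\sum_j{\rm Im}\,\lambda_j}t+o(1/t).
$$

Hence $\sum_j{\rm Im}\,\lambda_j\le{\rm Im}\,\theta$. By Eq. (S9), this is again the first inequality in Eq. (4).

Each root in $\mathcal O$ contributes more than one to the sum in Eq. (4). So $N<1/y$, and no component is resonant.

*Converse.* Let $\theta$ and the distinct numbers $\lambda_1,\dots,\lambda_k$ be real, and let $v=k^{-1/2}(1,\dots,1)^T$. Take for $p$ the spectral measure at $v$ of the symmetric matrix ${\rm diag}(\lambda_j)-\theta vv^T$. The Sherman–Morrison formula gives

$$
\frac1{G(\lambda)}=\theta+\Big(\frac1k\sum_j\frac1{\lambda-\lambda_j}\Big)^{-1}.
$$

The roots of $\Phi=1$ are exactly the $\lambda_j$. They are not atoms of $p$, since $G$ is finite there. Moreover $\Psi(\lambda_j)/y=(1/G)'(\lambda_j)=k$. All of them are therefore outliers when $ky<1$. This proves part (i).

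### B. Arbitrary diagonal

At a root, $\Psi\ge y|\Phi|^2=y$. So $\mathcal O$ contains no root when $y\ge1$.

For two roots, or a multiple root, Eq. (S8) gives $\langle(g_\lambda-1)(g_\mu-1)\rangle=-1$. By the Cauchy–Schwarz inequality,

$$
\Big(\frac{\Psi(\lambda)}y-1\Big)\Big(\frac{\Psi(\mu)}y-1\Big)\ge1,\qquad\text{that is,}\qquad\frac1{\Psi(\lambda)}+\frac1{\Psi(\mu)}\le\frac1y. \tag{S10}
$$

If both roots lie in $\mathcal O$, then $y<1/2$. This proves part (ii).

For part (iv), let $\lambda,\mu$ be outliers at distance at least $L|\theta|$. The triangle inequality gives $|g_\lambda g_\mu|\le(|g_\lambda|+|g_\mu|)/L$. Also $\langle|g_\lambda|\rangle<y^{-1/2}$, and likewise for $\mu$. For $k$ such outliers,

$$
k^2=\Big|\Big\langle\sum_jg_{\lambda_j}\Big\rangle\Big|^2\le\Big\langle\Big|\sum_jg_{\lambda_j}\Big|^2\Big\rangle<\frac ky+\frac{2k(k-1)}{L\sqrt y}.
$$

Dividing by $k$ proves part (iv).

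### C. Arbitrarily many outliers

Let $y<1/2$, and scale so that $\theta=1$. We first create a double root, and then cancel all higher Taylor coefficients at a negligible cost in $\Psi$.

For a finite measure $\nu$ of mass $|\nu|$, let $p$ be the image of $\nu/|\nu|$ under $x\mapsto x/|\nu|$. Then

$$
\Phi\Big(\frac\lambda{|\nu|}\Big)=\int\frac{d\nu(x)}{\lambda-x},\qquad\Psi\Big(\frac\lambda{|\nu|}\Big)=y|\nu|\int\frac{d\nu(x)}{|\lambda-x|^2}. \tag{S11}
$$

Choose $0<t<1$ with $2y(1+t^2)<1$ and $t^2<\epsilon/2$, and set

$$
\nu_0=\delta_0+\tfrac12t^2(\delta_{1+it}+\delta_{1-it}).
$$

We have $\int|1-x|^{-2}d\nu_0=2$. For $|\zeta|<t$,

$$
\int\frac{d\nu_0(x)}{1+\zeta-x}=\frac1{1+\zeta}+\frac{t^2\zeta}{\zeta^2+t^2}=1+\sum_{j\ge0}\gamma_j\zeta^j,\qquad\gamma_0=\gamma_1=0.
$$

Hence there is $C=C(t)$ with $\sum_j|\gamma_j|\rho^{j+1}\le C\rho^3$ for all $\rho\le t/2$.

Let $q(\zeta)=\sum_jq_j\zeta^j$ be a polynomial. Obtain $\nu$ by adding to $\nu_0$ the measure $h(\phi)\,d\phi/2\pi$ on the circle $x=1+\rho e^{i\phi}$, where

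$$
h(\phi)=(2C+2)\rho^3+2\,{\rm Re}\sum_{j\ge0}(\gamma_j-\eta q_j)\,\rho^{j+1}e^{i(j+1)\phi}.
$$

For small $\eta\ge0$ we have $h\ge\rho^3$, so $\nu$ is positive. For $|\zeta|<\rho$,

$$
\frac1{\zeta-\rho e^{i\phi}}=-\sum_{j\ge0}\zeta^j\rho^{-j-1}e^{-i(j+1)\phi}.
$$

Integrating this against $h$ gives

$$
\int\frac{d\nu(x)}{1+\zeta-x}=1+\eta\,q(\zeta)\qquad(|\zeta|<\rho). \tag{S12}
$$

The added mass is $(2C+2)\rho^3$. By Eq. (S11), the value of $\Psi$ at $\zeta=0$ is

$$
y\big(1+t^2+(2C+2)\rho^3\big)\big(2+(2C+2)\rho\big).
$$

Fix $\rho$ so small that this is less than one and $p(\{0\})=1/|\nu|>1-\epsilon$.

For $\eta=0$, Eq. (S12) gives a resonant component. It contains a closed disc around $\zeta=0$. Choose $q$ with $k$ simple zeros in this disc. For small $\eta>0$ we still have $\Psi<1$ on the disc, and these zeros are deterministic outliers. This proves part (iii) and completes Theorem 2. ∎

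## S5. RESONANT MATRICES

Let the graph be $c$-regular, so that $m=cn$. Let $U$ be resonant. By Theorem 2, $1/c\le y<1/2$.

We have $\Phi_n=n^{-1}\sum_jx_j$, where

$$
x_j(\lambda)=\frac1{\lambda-D_j}\sum_{[e]=j}J_e.
$$

The $x_j$ are i.i.d., with mean one on $U$. Moreover $a_f=x_{[f]}-\Phi_n$ and $b_e=cJ_e/(\lambda-D_{[e]})-\Phi_n$. The sum of $c$ weights has mean squared modulus $|\theta|^2(y+1-1/c)$. Hence, on $U\times U$,

$$
\alpha=\Big(1+\frac{c-1}{cy}\Big)\Psi-1,\qquad\beta=c\Psi-1.
$$

Equation (S8) holds for all $\lambda,\mu\in U$. Therefore $\tilde\Psi=0$ and $\tilde\alpha=\tilde\beta=-1$.

By the central limit theorem, $\sqrt m(\Phi_n-1)$ converges to a centred Gaussian analytic function $\Xi$. Its two covariances are $c\alpha$ and $c\tilde\alpha=-c$. Equation (S7) holds conditionally on almost every realization of the diagonal and the weights, with a fixed limit law. The convergence is therefore joint, with $\Xi$ independent of $(F,Y)$. Equation (S2) now gives

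$$
\sqrt m\,\chi_n\Rightarrow-(\Xi+Y)F\quad\text{on }U.
$$

By Lemma S2, the two covariances of $\Xi+Y$ are

$$
c\alpha+\frac{\alpha\beta}{1-\Psi}=(c-1)\frac\alpha{1-\Psi}\qquad\text{and}\qquad-c+1.
$$

Thus $Z=(\Xi+Y)/\sqrt{c-1}$ satisfies Eq. (6). It is almost surely not identically zero, so Hurwitz's theorem gives the convergence of the eigenvalues.

*Density of zeros.* We follow Edelman and Kostlan [18]. Equation (S10) gives $\Psi\ge2y$ on $U$. Together with $1/c\le y$, this yields

$$
\kappa\ge\frac{2(1-y)}{1-2y}-1>1.
$$

The real and imaginary parts of $Z(\lambda)$ are independent, with variances $(\kappa-1)/2$ and $(\kappa+1)/2$. For $A,B>0$, the angular average of $\log|A\cos\phi+iB\sin\phi|$ is $\log\frac{A+B}2$. In polar coordinates we therefore find

$$
\mathbb E\log|Z(\lambda)|=\tfrac12\operatorname{arccosh}\kappa(\lambda)+{\rm const}.
$$

The counting measure of the zeros is $\Delta\log|Z|/2\pi$. Taking expectations gives Eq. (7).

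*Infinitely many zeros.* Suppose $\overline U$ is compact and disjoint from $S$. Then $\Psi=1$ on $\partial U$. Fix $\lambda_0\in U$, and let $t\uparrow1$ through regular values of $\Psi$.

Let $U_t$ be the component of $\{\Psi<t\}\cap U$ containing $\lambda_0$, and let $\omega_t$ be its harmonic measure at $\lambda_0$. The Green function of $U_t$ is at most that of the disc of radius ${\rm diam}\,U$ around $\lambda_0$. The Poisson–Jensen formula thus gives

$$
\int\log|Z|\,d\omega_t\le\log|Z(\lambda_0)|+\sum_{\zeta\in U:\ Z(\zeta)=0}\log\frac{{\rm diam}\,U}{|\lambda_0-\zeta|}.
$$

The right side does not depend on $t$. It is almost surely finite on the event that $Z$ has finitely many zeros.

On $\partial U_t$, the function $\kappa$ takes a constant value $\kappa_t$, and $\kappa_t\to\infty$. For centred complex Gaussian variables $W$ of unit variance, $\mathbb E\big|\log|W|\big|$ is uniformly bounded. The left side is therefore $\frac12\log\kappa_t$ plus a term bounded in $L^1$, and tends to infinity in probability.

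Hence $Z$ has infinitely many zeros almost surely. Exhausting $U$ by relatively compact open sets shows that the number of eigenvalues in $U$ tends to infinity in probability. This proves Theorem 3. ∎

## S6. LAPLACIAN MATRICES

The diagonal and $\theta=c$ are real. By Sec. S4 A, all roots are real and simple, and $\sum1/\Psi\le\langle K\rangle$. The root zero contributes $1/\Psi(0)=1/\langle1/K\rangle$, and each nonzero outlier contributes more than one. This gives the first inequality in Eq. (9).

For the second, put $h_\lambda=1/(\lambda+K)$. Since $Kh_\lambda=1-\lambda h_\lambda$, the nonzero roots are the nonzero solutions of $\langle h_\lambda\rangle=0$. At such a root,

$$
\Psi(\lambda)=\langle Kh_\lambda^2\rangle=-\lambda\langle h_\lambda^2\rangle,\qquad\big\langle(K-c)h_\lambda\big\rangle=1.
$$

In particular $\lambda<0$. For distinct nonzero roots,

$$
\langle h_\lambda h_\mu\rangle=\frac{\langle h_\lambda-h_\mu\rangle}{\mu-\lambda}=0.
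$$

Bessel's inequality for the function $K-c$ gives

$$
\sum_{\lambda\ne0}\frac{|\lambda|}{\Psi(\lambda)}=\sum_{\lambda\ne0}\frac1{\langle h_\lambda^2\rangle}\le\operatorname{Var}K.
$$

Since $\Psi<1$ at outliers, the second inequality follows.

For optimality, fix $k$ and $\epsilon>0$. Let $X$ be the real random variable with $k+1$ values defined by

$$
\Big\langle\frac1{z-X}\Big\rangle^{-1}=z-(1+\epsilon)\sum_{j=1}^k\frac1{z-j}.
$$

Its law is the spectral measure, at the first basis vector, of the symmetric arrowhead matrix with diagonal $(0,1,\dots,k)$ and border entries $\sqrt{1+\epsilon}$. It has mean zero and variance $k(1+\epsilon)$. The function $\langle(z-X)^{-1}\rangle$ has simple zeros at $z=1,\dots,k$, where $\langle(z-X)^{-2}\rangle=1/(1+\epsilon)$.

Take $K=\lfloor t^2+tX\rfloor$ with $t$ large. Let the two degrees be independent with this law, and let $S$ be the set of values of $-K$. As $t\to\infty$, the $k$ nonzero roots satisfy

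$$
\lambda_j=-t^2-t\,(j+o(1)),\qquad\Psi(\lambda_j)\to\frac1{1+\epsilon}.
$$

All of them are therefore outliers for large $t$. Also $t^{-2}\sum_j|\lambda_j|\to k$ and $t^{-2}\operatorname{Var}K\to k(1+\epsilon)$. Expanding $1/K$ around $c$ gives

$$
\langle K\rangle-\frac1{\langle1/K\rangle}=\frac{\operatorname{Var}K}c+O(1/t)\to k(1+\epsilon).
$$

In both inequalities the ratio of the two sides tends to $1/(1+\epsilon)$. This proves Theorem 4. ∎
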